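\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\title{On a direct proof of the equivalence between linear-chain conditional random fields and hidden Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden Markov chains (HMCs) and linear-chain conditional random fields (CRFs) are two standard tools for labelling sequences. Azeraf, Monfrini and Pieczynski showed that every linear-chain CRF on finite alphabets is the posterior distribution of an explicit HMC. Both of their proofs go through a characterization of Markov chains, obtained by summing over future trajectories. We give a self-contained proof without this step. One backward recursion defines the HMC, and one local identity, which restates the recursion, gives its posterior distribution. The HMC is exactly the one of the original theorem. The argument also applies when some weights are zero.
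\end{abstract}

\section{Introduction}

Consider hidden variables $X_{1:N}=(X_1,\dots,X_N)$, each with values in $\Omega$, and observed variables $Y_{1:N}=(Y_1,\dots,Y_N)$, each with values in $\Lambda$. The sets $\Omega$ and $\Lambda$ are finite and nonempty, and one wishes to recover the first sequence from the second.

A hidden Markov chain (HMC) describes this situation by a joint distribution $q(x_{1:N},y_{1:N})$ \citep{rabiner}. A conditional random field (CRF) specifies only a conditional distribution $p(x_{1:N}|y_{1:N})$ \citep{lafferty}. The posterior of an HMC is easily written as a linear-chain CRF \citep{sutton}. Our subject is the converse.

Following \citet{amp21}, we call an HMC $q$ and a CRF $p$ \emph{equivalent} when $q(x_{1:N}|y_{1:N})=p(x_{1:N}|y_{1:N})$ for all $x_{1:N}$ and $y_{1:N}$. Their theorem gives, for each linear-chain CRF, an explicit equivalent HMC on the same alphabets. They deduce it from a lemma of \citet{lanchantin}, which says that a distribution proportional to a product of functions of consecutive variables is Markov, and computes its transitions. A second proof \citep{amp23} applies the same lemma to the pairs $(X_n,Y_n)$.

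The contribution of this paper is a simpler proof, which needs neither that lemma nor a replacement for it. In an HMC, the state $x_n$ conditions two draws, those of $y_n$ and of $x_{n+1}$. We let $b_n(x_n)$ be the product of their two normalizing constants, and we put $b_n(x_n)$ into the weight with which $x_n$ itself is drawn. It then cancels from the joint distribution.

Cancelling normalizing constants in this way is a classical device, and we do not claim it as new. It is the mechanism of Doob's $h$-transform, of weight pushing in automata \citep{mohri}, and of the renormalization of weighted grammars \citep{abney,chi}; see also \citet{cohn} for products of nonnegative matrices. Closely related equivalence results are due to \citet{mackay} and \citet{smith}. We return to them in Section~\ref{sec:earlier}.

\section{Linear-chain CRF and HMC}

\subsection{Models and Bayesian classifiers}

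Let $U_n:\Omega\times\Lambda\to\mathbb{R}$ and $V_n:\Omega^2\to\mathbb{R}$ be arbitrary potentials, and write $u_n=\exp U_n$ and $v_n=\exp V_n$. The associated linear-chain CRF is
\begin{equation}
p(x_{1:N}|y_{1:N})=\frac{1}{\kappa(y_{1:N})}\prod_{n=1}^{N}u_n(x_n,y_n)\prod_{n=1}^{N-1}v_n(x_n,x_{n+1}),
\label{crf}
\end{equation}
where $\kappa(y_{1:N})$ makes the sum over $x_{1:N}$ equal to one. An HMC is a distribution
\begin{equation}
q(x_{1:N},y_{1:N})=q_1(x_1)\left[\prod_{n=1}^{N-1}q_n(y_n|x_n)\,q_{n+1}(x_{n+1}|x_n)\right]q_N(y_N|x_N),
\label{hmc}
\end{equation}
in which each factor is a probability distribution in its first argument. As in \citet{amp21}, potentials, emissions and transitions may all depend on $n$.

A Bayesian classifier minimizes the posterior expectation of a loss. Hence a CRF and an equivalent HMC have the same Bayesian classifiers, whatever the loss.

\subsection{Equivalence between a linear-chain CRF and an explicit HMC}

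The notation $q(a|c)\propto f(c,a)$ means $q(a|c)=f(c,a)/\sum_{a'}f(c,a')$, and likewise without $c$. We call the denominator the normalizing constant.

\subsubsection*{Proposition}

Let $p$ be the CRF (\ref{crf}). Define positive functions $b_N,\dots,b_1$ on $\Omega$ by $b_N(x_N)=\sum_{y_N}u_N(x_N,y_N)$ and, for $n=N-1,\dots,1$,
\begin{equation}
b_n(x_n)=\Big(\sum_{y_n}u_n(x_n,y_n)\Big)\Big(\sum_{x_{n+1}}v_n(x_n,x_{n+1})\,b_{n+1}(x_{n+1})\Big).
\label{rec}
\end{equation}
Then $p$ is the posterior distribution of the HMC (\ref{hmc}) with
\begin{equation}
\begin{aligned}
q_1(x_1)&\propto b_1(x_1),\\
q_n(y_n|x_n)&\propto u_n(x_n,y_n),\\
q_{n+1}(x_{n+1}|x_n)&\propto v_n(x_n,x_{n+1})\,b_{n+1}(x_{n+1}).
\end{aligned}
\label{par}
\end{equation}

\subsubsection*{Proof}

The two sums in (\ref{rec}) are the normalizing constants of the last two lines of (\ref{par}). Thus, for $n<N$,
\begin{equation}
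b_n(x_n)\;q_n(y_n|x_n)\,q_{n+1}(x_{n+1}|x_n)=u_n(x_n,y_n)\,v_n(x_n,x_{n+1})\;b_{n+1}(x_{n+1}).
\label{step}
\end{equation}
At the two ends, with $C=\sum_{x_1}b_1(x_1)$, we have likewise
\begin{equation}
C\,q_1(x_1)=b_1(x_1),\qquad b_N(x_N)\,q_N(y_N|x_N)=u_N(x_N,y_N).
\label{ends}
\end{equation}
Multiply (\ref{hmc}) by $C$ and apply these identities from left to right. Omitting the arguments of $u_n$ and $v_n$, we get
\begin{equation}
C\,q(x_{1:N},y_{1:N})=u_1v_1\cdots u_{N-1}v_{N-1}\,u_N=\kappa(y_{1:N})\,p(x_{1:N}|y_{1:N}).
\label{joint}
\end{equation}
Summing over $x_{1:N}$ gives $C\,q(y_{1:N})=\kappa(y_{1:N})>0$. Dividing (\ref{joint}) by this equality gives $q(x_{1:N}|y_{1:N})=p(x_{1:N}|y_{1:N})$. \hfill$\square$

\subsubsection*{Agreement with the original formulas}

For $N\ge2$, \citet{amp21} describe their HMC with three auxiliary families. With arguments omitted, these are
\begin{gather*}
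\psi_n=\sum_{y_n}u_n;\qquad
\varphi_1=v_1\psi_1\psi_2,\quad \varphi_n=v_n\psi_{n+1}\quad(2\le n<N);\\
\beta_N=1,\quad \beta_n=\sum_{x_{n+1}}\varphi_n\beta_{n+1}\quad(1\le n<N),
\end{gather*}
where $\psi_n$ and $\beta_n$ are functions of $x_n$. Their initial distribution is $\beta_1/\sum_{x_1}\beta_1$, their emissions are $u_n/\psi_n$, and their transitions are $\varphi_n\beta_{n+1}/\beta_n$.

These are the distributions (\ref{par}). Indeed, the sequence $\beta_1,\psi_2\beta_2,\dots,\psi_N\beta_N$ satisfies (\ref{rec}) and ends with $\psi_N=b_N$, so it equals $b_1,\dots,b_N$. Therefore $\varphi_n\beta_{n+1}=v_nb_{n+1}$, except for an extra factor $\psi_1(x_1)$ when $n=1$, which disappears on normalizing over $x_2$. The original theorem is thus proved in full, including its formulas.

\subsection{Earlier proofs and null weights}
\label{sec:earlier}

The proofs of \citet{amp21,amp23} start from a globally normalized distribution, and so they have to find its conditional distributions. This is the task of the lemma mentioned in the Introduction, whose proof is written out in \citet{amp23}. The distribution of the next variable given the whole past is expressed as a ratio of two sums over future trajectories. The past is cancelled, which gives the Markov property, and the remaining sums are shown to satisfy a backward recursion. In addition, the first paper has to put the CRF in the form required by the lemma, and the second has to split the transitions of the pairs $(X_n,Y_n)$ into HMC factors.

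In the proof above, $q$ is an HMC by its definition (\ref{par}). There is no Markov property to establish and no sum over future trajectories to evaluate. Moreover, grouping $y_n$ with $x_{n+1}$ leaves one auxiliary family, with no exceptional formula at $n=1$.

Two older results concern other settings. \citet{mackay} identified linear Boltzmann chains with hidden Markov models when there is a mandatory end state. In natural language processing, \citet{smith} proved that weighted and probabilistic context-free grammars define the same conditional distributions, and drew the corresponding conclusion for chain CRFs and hidden Markov models. They treat strings of unbounded length, whose total weight may diverge, and build on the renormalization theorem of \citet{abney} and \citet{chi}. Identity (\ref{step}) is a finite-chain form of that renormalization. Here it follows at once from the definitions, with emissions and transitions already separated, and requires no grammar and no convergence argument.

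Finally, \citet{amp21} point out that one could allow $u_n\ge0$ and $v_n\ge0$ in (\ref{crf}). The CRF is then defined for those $y_{1:N}$ with $\kappa(y_{1:N})>0$, and we assume that there is at least one. The proof covers this case too. Whenever a normalizing constant in (\ref{par}) is zero, choose the corresponding distribution arbitrarily. Identities (\ref{step}) and (\ref{ends}) remain true: a zero sum of nonnegative terms has only zero terms, so both sides of any affected identity vanish. The first equality of (\ref{joint}) was derived from them without division, so it still holds. Hence $C\,q(y_{1:N})=\kappa(y_{1:N})$ for all $y_{1:N}$, and $C>0$. The two conditional distributions are therefore defined for the same observations, and they agree there.

Conversely, the posterior of any HMC has the form (\ref{crf}) with nonnegative weights. Take $u_1=q_1(x_1)q_1(y_1|x_1)$, $u_n=q_n(y_n|x_n)$ for $n\ge2$, and $v_n=q_{n+1}(x_{n+1}|x_n)$.

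\section{Conclusion and perspectives}

The equivalence theorem of Azeraf, Monfrini and Pieczynski follows from the local identity (\ref{step}), applied along the chain. The same argument shows that linear-chain CRFs with nonnegative weights are exactly the posterior distributions of HMCs.

As in the original theorem, the transitions (\ref{par}) may depend on $n$ and $N$ even when the potentials do not. A natural further question, not treated here, is to describe the CRFs that are equivalent to a time-homogeneous HMC on the same alphabets.

\begin{thebibliography}{99}

\bibitem[Abney et~al.(1999)]{abney}
S.~Abney, D.~McAllester and F.~Pereira.
Relating probabilistic grammars and automata.
In \emph{Proceedings of the 37th Annual Meeting of the ACL}, pages 542--549, 1999.

\bibitem[Azeraf et~al.(2021)]{amp21}
E.~Azeraf, E.~Monfrini and W.~Pieczynski.
On equivalence between linear-chain conditional random fields and hidden Markov chains.
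arXiv:2111.07376, 2021.

\bibitem[Azeraf et~al.(2023)]{amp23}
E.~Azeraf, E.~Monfrini and W.~Pieczynski.
Linear chain conditional random fields, hidden Markov models, and related classifiers.
arXiv:2301.01293, 2023.
Journal version: Equivalence between LC-CRF and HMM, and discriminative computing of HMM-based MPM and MAP, \emph{Algorithms}, 16(3):173, 2023.

\bibitem[Chi(1999)]{chi}
Z.~Chi.
Statistical properties of probabilistic context-free grammars.
\emph{Computational Linguistics}, 25(1):131--160, 1999.

\bibitem[Cohn and Nerman(1990)]{cohn}
H.~Cohn and O.~Nerman.
On products of nonnegative matrices.
\emph{Annals of Probability}, 18(4):1806--1815, 1990.

\bibitem[Lafferty et~al.(2001)]{lafferty}
J.~Lafferty, A.~McCallum and F.~Pereira.
Conditional random fields: probabilistic models for segmenting and labeling sequence data.
In \emph{Proceedings of ICML}, pages 282--289, 2001.

\bibitem[Lanchantin et~al.(2011)]{lanchantin}
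P.~Lanchantin, J.~Lapuyade-Lahorgue and W.~Pieczynski.
Unsupervised segmentation of randomly switching data hidden with non-Gaussian correlated noise.
\emph{Signal Processing}, 91(2):163--175, 2011.

\bibitem[MacKay(1996)]{mackay}
D.~J.~C. MacKay.
Equivalence of linear Boltzmann chains and hidden Markov models.
\emph{Neural Computation}, 8(1):178--181, 1996.

\bibitem[Mohri(2009)]{mohri}
M.~Mohri.
Weighted automata algorithms.
In \emph{Handbook of Weighted Automata}. Springer, 2009.

\bibitem[Rabiner(1989)]{rabiner}
L.~R. Rabiner.
A tutorial on hidden Markov models and selected applications in speech recognition.
\emph{Proceedings of the IEEE}, 77(2):257--286, 1989.

\bibitem[Smith and Johnson(2007)]{smith}
N.~A. Smith and M.~Johnson.
Weighted and probabilistic context-free grammars are equally expressive.
\emph{Computational Linguistics}, 33(4):477--491, 2007.

\bibitem[Sutton and McCallum(2010)]{sutton}
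C.~Sutton and A.~McCallum.
An introduction to conditional random fields.
arXiv:1011.4088, 2010.

\end{thebibliography}

\end{document}
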